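# Learning and Predicting Interacting Crowds from Logarithmically Many Unlabeled Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many camera snapshots are needed to predict $k$ indistinguishable obstacles that react to one another. Each snapshot reports positions but no identities. For Lipschitz dynamics of order $r$ with arbitrary symmetric interactions, a sufficiently short burst of $O(r\log k)$ snapshots determines the whole motion, with an error proportional to the sensing noise. Almost every timing pattern has this property for all models and all states at once, and the order $r\log k$ is optimal. For second-order dynamics and equally spaced frames, $O(\sqrt k)$ snapshots suffice and $k^{1/3-o(1)}$ are necessary. Consequently, under an excitation condition, an unknown Koopman-type model and the crowd state are jointly identified from $O(\log k)$ snapshots, whatever the dictionary size. The forecast yields certified collision constraints for model predictive control (MPC).

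## I. INTRODUCTION

A robot crossing a crowd must plan against the future positions of its neighbors. Overhead cameras show where obstacles are, but not which obstacle in one frame corresponds to which in the next. In a dense scene, different motions can therefore produce the same images.

Azarbahram, Liu and Incremona [1] avoid tracking by fitting a Koopman operator to density snapshots shared among several cameras. They pass its forecasts to an MPC scheme, using ten frames for twelve obstacles in their example. Their theorem guarantees convergence to a least-squares fit. Safety needs a further property, namely that the recorded frames determine the future. We ask how many frames this takes.

Existing answers either grow with the state dimension or exclude interaction. The embedding theorems of Takens [2] and Sontag [3] require a number of samples proportional to $k$. Ensemble observability [4] treats independent linear systems. For constant velocities, snapshots are projections of a point set in phase space, so $k+1$ suffice by Rényi's theorem [5], and $O(\log k\log\log k)$ generic ones suffice by Matoušek, Přívětivý and Škovroň [6]. This static problem is studied in higher dimension in [7], [8]. For lattice directions, which correspond to equally spaced frames, the bounds in [9], [10] give the orders $k^{1/3-o(1)}$ from below and $\sqrt k$ from above. The estimator in [11] learns interaction potentials from unlabeled data, rather than the state of a given crowd.

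The static results do not extend to interacting crowds by direct perturbation. The nonlinear error between two obstacles that are mistaken for each other scales with their distance in phase space. That distance can be arbitrarily large compared with the distance between the two crowds to be distinguished.

We overcome this with an entropy inequality that counts approximate coincidences across all scales. It shows that losing the labels costs a factor $\Theta(\log k)$ in snapshots for general interacting dynamics, without analyticity or genericity of the model (Theorem 1). A second multiscale argument carries the square-root bound to interacting crowds (Theorem 2). The results concern observability. The burst must be very short, the noise gain is large, and no efficient reconstruction algorithm is claimed.

Section II formulates the problem. Section III proves the two theorems. Section IV applies them to Koopman learning and MPC, and Section V concludes.

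*Notations and definitions:* The integers $k,r\ge2$ and $d\ge1$ are fixed. We write $|\cdot|$ for the Euclidean norm or for cardinality. For $a\in(\mathbb R^d)^k$, let $|a|_\infty=\max_\ell|a_\ell|$, and let $\sigma a$ be the relabeling of $a$ by a permutation $\sigma$. The space $\mathcal V$ consists of the polynomials $c(t)=\sum_{n<r}c^{[n]}t^n$ with $c^{[n]}\in\mathbb R^d$, normed by $\|c\|=\max_n|c^{[n]}|$. A *matching* is a set of disjoint pairs. Partitions of a finite set, and maps on it, are viewed as random variables under the uniform distribution. Their Shannon entropy in nats is $\operatorname{Ent}$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Crowd model

Let $0$ be the present time and $H>0$ the prediction horizon. A *motion* is a $C^r$ map $z:[-1,H]\to(\mathbb R^d)^k$. The size of its present state is
$$\|z\|_0=\max_{n<r}|z^{(n)}(0)|_\infty .$$
An *$(r,\Lambda)$-model* is a set $\mathcal B$ of motions, closed under relabeling, such that
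$$|z^{(r)}(t)-\tilde z^{(r)}(t)|_\infty\le\Lambda\|z-\tilde z\|_0\qquad(z,\tilde z\in\mathcal B,\ t\in[-1,H]).\tag{1}$$
By Grönwall's inequality, this includes the solutions of every system
$$z^{(r)}=F(t,z,\dot z,\dots,z^{(r-1)})$$
whose continuous right-hand side is uniformly Lipschitz in the state and commutes with relabeling. Each obstacle may react to all the others. Section IV shows that a model may also contain unknown parameters.

Taylor's theorem and (1) give
$$|z(t)-\tilde z(t)|_\infty\le(1+\Lambda)e^H\|z-\tilde z\|_0\qquad(0\le t\le H).\tag{2}$$
Prediction thus reduces to recovering the present state.

### B. Unlabeled snapshots

A snapshot is the multiset of the $k$ positions, that is, the occupancy density. It may be assembled from cameras with disjoint fields of view. Two snapshots are compared by
$$W(a,b)=\min_\sigma|a-\sigma b|_\infty .$$
A *pattern* is a tuple $(t_1,\dots,t_N)\in[-1,0]^N$. The corresponding *burst* of length $\tau$ takes snapshots at the times $\tau t_j$.

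### C. Problem statement

A pattern is *universal* if there is $\gamma\in(0,1]$ with the following property. For every $(r,\Lambda)$-model $\mathcal B$, every $\tau\in(0,1]$ with $\Lambda\tau\le\gamma$, and all $z,\tilde z\in\mathcal B$,
$$\min_\sigma\|z-\sigma\tilde z\|_0\le\frac{r!}{\gamma\,\tau^{r-1}}\ \max_{j\le N}W\big(z(\tau t_j),\tilde z(\tau t_j)\big).\tag{3}$$
The right side allows a different permutation in every frame, while the left side uses only one. We seek the least $N$ for which a universal pattern exists.

## III. MAIN RESULTS

### A. Reduction to approximate ghosts

An *$\eta$-ghost* for a pattern consists of a nonempty set $P\subset\mathcal V$ with $|P|\le2k$, nonzero integer weights $w_p\in[-k,k]$, and maps $y_j:P\to\mathbb R^d$ for $j\le N$. We require
$$|y_j(p)-y_j(q)-(p-q)(t_j)|\le\eta\|p-q\|\qquad(p,q\in P),\tag{4}$$
and that the weights sum to zero on every fiber of every $y_j$.

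The first lemma removes the dynamics from the problem. Its time rescaling is the one used for high-gain observers [12].

**Lemma 1.** *A pattern that has no $\eta$-ghost for some $\eta\in(0,1]$ is universal, with $\gamma=\beta^{2k+1}$ and $\beta=\eta/(20k^2r)$.*

*Proof.* Regard the obstacles of $z$ and $\tilde z$ as $2k$ particles. For a particle $a$, let $x_a(t)$ be its position at time $\tau t$. Let $c_a\in\mathcal V$ be the Taylor polynomial of $x_a$ at $0$, and put $R_a=x_a-c_a$. Relabel $\tilde z$ so as to minimize the largest distance $\delta$ between the polynomials of equally labeled particles. Then
$$\|z-\tilde z\|_0\le(r-1)!\,\tau^{1-r}\delta .$$
Let $\omega$ be the maximum in (3). It suffices to show that $\delta>0$ and $\omega\le\gamma\delta$ produce an $\eta$-ghost.

*Remainders.* By (1), equally labeled particles satisfy $|R_a-R_b|\le\Lambda\tau\delta$ on $[-1,0]$. For $a,b$ in the same crowd, apply (1) to that crowd and its copy with $a,b$ exchanged. This gives $|R_a-R_b|\le\Lambda\tau\|c_a-c_b\|$. By the triangle inequality, all particles satisfy
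$$|x_a(t)-x_b(t)-(c_a-c_b)(t)|\le\gamma\big(\|c_a-c_b\|+2\delta\big)\qquad(-1\le t\le0).\tag{5}$$

*Clusters.* For $i=1,\dots,2k+1$, join particles with $\|c_a-c_b\|\le\beta^i\delta$ and take connected components. These partitions become finer with $i$, so two consecutive ones coincide. Let their thresholds be $\rho$ and $\beta\rho$, and call the common cells clusters. Clusters have diameter at most $2k\beta\rho<\delta$ and are more than $\rho$ apart. Moreover, $\gamma\delta\le\beta\rho$.

The weight of a cluster is its number of particles from $z$ minus its number from $\tilde z$. Some weight is nonzero, since otherwise relabeling within clusters would decrease $\delta$. Let $P$ contain the polynomial of one particle from each cluster of nonzero weight, with that weight.

*Fibers.* Fix $j$. Join two particles if they share a cluster or are paired by a permutation attaining $W$ in frame $j$. Every component is a union of clusters and has total weight zero. By (5) and $\omega\le\beta\rho$, positions at $t_j$ differ by at most $4kr\beta\rho$ along an edge. They therefore differ by at most $8k^2r\beta\rho$ within a component.

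Choose one particle in each component, and let $y_j(p)$ be the position at $t_j$ of the particle chosen for $p$. The weights sum to zero on the fibers of $y_j$. For $p\ne q$ we have $\|p-q\|>\rho$, so the left side of (4) is at most
$$16k^2r\beta\rho+\gamma\|p-q\|+2\beta\rho\le\eta\|p-q\|.\qquad\blacksquare$$

### B. Irregular sampling

The next inequality plays the role of edge isoperimetry on the cube, for two arbitrary hierarchies of partitions.

Let $A_m,B_m$, $0\le m\le2^h$, be partitions of a set of $s$ points. Assume that both sequences become finer as $m$ grows and that $A_m$ refines $B_m$. Let $I=(l,u]\subset(0,2^h]$ be a dyadic interval of length at least two, with midpoint $m$. A pair *belongs to $I$* if it is separated by $A_m$ but not by $A_l$, and by $B_u$ but not by $B_m$.

**Lemma 2.** *If each $E_I$ is a matching of pairs belonging to $I$, then*
$$\sum_I|E_I|\le20\,s\operatorname{Ent}(A_{2^h}).$$

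*Proof.* Let $\phi(x)=x\ln(e/x)$, with $\phi(0)=0$. On $[0,1]$, this function is increasing and $x\le\phi(x)\le1$. Let $\epsilon(A|Q)$ be the fraction of a set $Q$ lying outside its largest $A$-cell. Then
$$\phi(\epsilon(A|Q))\le2\operatorname{Ent}(A|Q).\tag{6}$$
Indeed, the entropy is at least $\epsilon\ln(1/\epsilon)+\epsilon/2$ if $\epsilon\le1/2$, and at least $\ln2$ otherwise.

For every dyadic $I=(l,u]$, including those of length one, define
$$J_I=\operatorname{Ent}(B_u|A_l),\qquad\Psi_I=\sum_{Q\in A_l}\frac{|Q|}{s}\,\phi(\epsilon(A_u|Q)).$$
We claim that, for the halves $I'=(l,m]$ and $I''=(m,u]$,
$$|E_I|/s\le6(\Psi_{I'}+\Psi_{I''}-\Psi_I)+8(J_I-J_{I'}-J_{I''}).\tag{7}$$
For $C\in A_m$, put $\epsilon_C=\epsilon(A_u|C)$ and call one largest $A_u$-cell in $C$ its *core*. A point is *good* if it lies in the core of a cell with $\epsilon_C\le1/4$, and *bad* otherwise. Each $C$ contains at most $4\epsilon_C|C|$ bad points.

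*Pairs with a bad endpoint.* Fix $Q\in A_l$, and let $C_*$ be a largest $A_m$-cell in $Q$. Set
$$\alpha=1-\frac{|C_*|}{|Q|},\qquad w=(1-\alpha)\epsilon_{C_*},\qquad w'=\sum_{C\subset Q,\ C\ne C_*}\frac{|C|}{|Q|}\epsilon_C .$$
Every pair of $E_I$ in $Q$ has an endpoint outside $C_*$. Hence at most $4(w'+\min\{w,\alpha\})|Q|$ of these pairs have a bad endpoint.

Since $\epsilon(A_u|Q)\le\alpha+w$, the contribution of $Q$ to $\Psi_{I'}+\Psi_{I''}-\Psi_I$ is at least $|Q|/s$ times
$$\phi(\alpha)+(1-\alpha)\phi(\epsilon_{C_*})-\phi(\alpha+w)+w'
=\alpha\ln\Big(1+\frac w\alpha\Big)+w\ln\frac{\alpha+w}{\epsilon_{C_*}}+w'.$$
Terms with a zero coefficient are read as zero. The first term on the right is at least $\min\{w,\alpha\}\ln2$. The second is nonnegative because $\alpha+w\ge\epsilon_{C_*}$. As $4/\ln2<6$, these pairs are covered by the first term of (7).

*Pairs with two good endpoints.* For $C\in A_m$, let $\widehat C\supset C$ be the cell of the common refinement of $A_l$ and $B_m$. The chain rule gives
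$$J_I-J_{I'}-J_{I''}=\operatorname{Ent}(B_u|A_l,B_m)-\operatorname{Ent}(B_u|A_m)=\sum_{C\in A_m}\frac{|C|}{s}D_C ,$$
where $D_C$ is the relative entropy of the law of $B_u$ on $C$ with respect to its law on $\widehat C$.

The endpoints of a pair lie in the same $\widehat C$ and in different $B_u$-cells. For one endpoint, the $B_u$-cell therefore occupies at most half of $\widehat C$. That endpoint is good, so the same $B_u$-cell occupies at least three quarters of its cell $C$. Pinsker's inequality gives $D_C\ge1/8$. The number of points in such cells is at most $8\sum_C|C|D_C$, which proves (7).

Finally, sum (7) over $I$. The $J$-terms telescope to at most $8\operatorname{Ent}(B_{2^h})\le8\operatorname{Ent}(A_{2^h})$. By (6), the $\Psi$-terms telescope to at most
$$6\sum_m\Psi_{(m-1,m]}\le12\sum_m\operatorname{Ent}(A_m|A_{m-1})\le12\operatorname{Ent}(A_{2^h}).\qquad\blacksquare$$

Now let $c:P\to\mathcal V$ be any map on a set of $s$ points. A pair $\{p,q\}$ is an *$\eta$-collision at $t$* if $f=c_p-c_q$ is nonzero and $|f(t)|\le\eta\|f\|$.

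**Lemma 3.** *Suppose that*
$$t_j=-2^{-T_j},\qquad T_1\ge2\log_2(4rs),\qquad T_{j+1}\ge8rT_j.\tag{8}$$
*If each $E_j$ is a matching of $|t_j|^r$-collisions at $t_j$, then*
$$\sum_j|E_j|\le40(r-1)\,s\operatorname{Ent}(c).\tag{9}$$

*Proof.* Take a pair in $E_j$ with difference $f$. Put $u_n=|f^{[n]}||t_j|^n$ and $u=\max_nu_n$. Since $u\ge|t_j|^{r-1}\|f\|$, we have $|f(t_j)|\le u/2$. Hence two indices $n<n'$ have $u_n,u_{n'}\in[u/(2r),u]$. It follows that
$$\frac{|t_j|^{r-1}}{2r}\le\frac{|f^{[n]}|}{\|f\|}\le2r|t_j|.\tag{10}$$
Assign this member of $E_j$ to the index $n\le r-2$. We show that each index receives at most $40s\operatorname{Ent}(c)$ pairs.

Fix $n$. For $m\in\mathbb Z$, let $A_m$ be the partition into components of the graph $\|c_p-c_q\|\le2^{-m}$. Define $B_m$ in the same way from $|c_p^{[n]}-c_q^{[n]}|\le2^{-m}$. Then $A_m$ refines $B_m$, and $\operatorname{Ent}(A_m)\le\operatorname{Ent}(c)$.

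For an assigned pair, let $a$ and $b$ be the first levels at which $A$ and $B$ separate it. A simple path has fewer than $s$ edges, so
$$2^{-a}<\|f\|<2s\,2^{-a},\qquad2^{-b}<|f^{[n]}|<2s\,2^{-b}.$$
Together with (8) and (10), this gives $T_j/2\le b-a\le rT_j$.

Place the origin of the levels below all the numbers $a$, uniformly at random modulo a power of two exceeding $4rT_N$. Take $h$ large enough to include all the numbers $b$. Let $L_j$ be the power of two in $[2rT_j,4rT_j)$. Keep a pair from $E_j$ if $a$ and $b$ lie in the same dyadic interval of length $L_j$. This has probability at least $1/2$, so some origin keeps at least half of the pairs.

A kept pair belongs to the smallest dyadic interval containing $a$ and $b$, whose length lies in $(T_j/2,4rT_j)$. These ranges are disjoint for distinct $j$. The kept pairs belonging to one interval thus come from a single $E_j$ and form a matching. Lemma 2 completes the proof. $\blacksquare$

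The extreme spacing in (8) can be removed.

**Lemma 4.** *Let $t_1,\dots,t_N$ be algebraically independent over $\mathbb Q$. For each $s$ there is $\eta>0$ such that, for any $s$ distinct polynomials, matchings $E_j$ of $\eta$-collisions at $t_j$ satisfy*
$$\sum_j|E_j|\le40(r-1)\,s\ln s.\tag{11}$$

*Proof.* We first prove (9) for exact collisions and arbitrary maps $c$. Fix a partition of $\{1,\dots,s\}$ into the intended fibers of $c$, and matchings between different fibers that violate (9). The collisions form a homogeneous linear system in one unknown polynomial per fiber. Its matrix has entries in $\mathbb Z[t_1,\dots,t_N]$.

A real vector space is not a finite union of proper subspaces. Thus a solution with distinct polynomials exists exactly when, for every two fibers, appending the equations that identify their polynomials raises the rank. Outside the zero set of a nonzero integer polynomial in $t_1,\dots,t_N$, all these ranks take their maximal values, so solvability is constant there. By Lemma 3, there is no solution on the set (8), which has nonempty interior. Hence there is none at an algebraically independent pattern.

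We now prove (11) by induction on $s$, the case $s=1$ being trivial. Suppose that it fails along a sequence $\eta\to0$. Translate and scale each configuration to contain $0$ and have diameter one. Along a subsequence, the matchings are fixed and the configurations converge to a nonconstant map $c$, with fibers of sizes $s_i<s$.

Pairs in different fibers are exact collisions of $c$, so (9) bounds their number. Pairs within a fiber are bounded by induction once $\eta$ is small. The total is at most
$$40(r-1)\Big(s\operatorname{Ent}(c)+\sum_is_i\ln s_i\Big)=40(r-1)s\ln s,$$
a contradiction. $\blacksquare$

These lemmas give the main result.

**Theorem 1.** *Let $N>120(r-1)\ln(2k)$. Every pattern with algebraically independent entries is universal, and hence so is almost every pattern. The explicit pattern*
$$t_j=-(8rk)^{-2(8r)^{j-1}},\qquad j=1,\dots,N,$$
*is also universal. Conversely, no pattern with $N\le(r-1)\lfloor\log_2(2k)\rfloor$ is universal.*

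*Proof.* Consider an $\eta$-ghost with $s\le2k$ points. Every fiber of $y_j$ has at least two points, and by (4) any two of them form an $\eta$-collision at $t_j$. There is therefore a matching $E_j$ of at least $s/3$ such pairs. For small $\eta$, Lemma 4 gives
$$Ns/3\le40(r-1)s\ln(2k),$$
contrary to the choice of $N$. For the explicit pattern, Lemma 3 gives the same contradiction with $\eta=|t_N|^r$. Universality follows from Lemma 1.

The converse is the classical cube construction [6], [7]. Put $m=\lfloor\log_2(2k)\rfloor$ and split the sampling times into $m$ groups of at most $r-1$. Choose a nonzero $f_i\in\mathcal V$ vanishing on group $i$, scaled so that all subset sums of $f_1,\dots,f_m$ are distinct. The sums over even and over odd subsets form two different crowds of $2^{m-1}\le k$ obstacles. Toggling $f_i$ matches their positions at every time in group $i$. Add common obstacles to reach size $k$. Both crowds lie in the $(r,0)$-model $z^{(r)}=0$, so (3) fails. $\blacksquare$

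**Remark 1.** Fast sampling cannot be avoided, whatever the number of frames. Let $r=2$, let $k$ be large, and suppose that all sampling times are at least $k^{-1/2}$ apart. Add to $t$ bumps of height $O(1/k)$ and width $k^{-1/2}$. This gives a phase $\theta(t)$ that lies in $(\pi/k)\mathbb Z$ at every sampling time, with $\dot\theta=1+O(k^{-1/2})$ and $\ddot\theta=O(1)$. The $2k$ trajectories
$$\cos\big(\theta(t)+\pi(m+\tfrac12)/k\big),\qquad m\in\mathbb Z/2k\mathbb Z,$$
solve $\ddot z=-\dot\theta^2z+(\ddot\theta/\dot\theta)\dot z$, a model with $\Lambda$ independent of $k$. When $\theta=\pi i/k$, the map $m\mapsto-m-1-2i$ preserves positions and reverses parity. The even and odd crowds therefore agree in every frame.

### C. Periodic sampling

Let $r=2$. For an analytic function $f$ on $\mathbb R^2$, let $\Delta(f)$ be the dimension of the span of $f$ and all its partial derivatives. We use two facts.

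1. For polynomials $m_p$, the product rule gives $\Delta\big(\sum_pm_p(\xi)e^{\xi\cdot u_p}\big)\le\sum_p\Delta(m_p)$.
2. If $m$ is the lowest nonzero homogeneous part of $f$, then $\Delta(m)\le\Delta(f)$. Indeed, independent partial derivatives of $m$ are the lowest parts of the corresponding derivatives of $f$.

The next lemma is an algebraic counterpart of the quadratic bound in [10]. Its first step is Sylvester's classical analysis of binary forms [13]. We also use Hanson's theorem [14]: a product of $n$ consecutive integers, each greater than $n$, has a prime factor greater than $3n/2$, except for $3\cdot4$, $8\cdot9$ and $6\cdot7\cdot8\cdot9\cdot10$.

**Lemma 5.** *Let $L=\lfloor N/9\rfloor\ge1$. If a nonzero real binary form $m$ satisfies $m(1,t)=0$ for $t=0,\dots,N-1$, then $\Delta(m)>\frac32L^2$.*

*Proof.* Let $D\ge N$ be the degree of $m$. On forms $g(U,V)$ of degree $D$, define $\lambda(g)=g(\partial)m$. Then $\lambda\ne0$ and $\lambda((U+tV)^D)=D!\,m(1,t)$.

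Let $h_i$ be the dimension of the span of the derivatives of order $i$. It is the rank of the pairing $\lambda(gg')$ between degrees $i$ and $D-i$, so $h_i=h_{D-i}$. Let $\mathcal I_i$ be the kernel in degree $i$, and let $\nu$ be the least degree with $\mathcal I_\nu\ne0$. Symmetry gives $1\le\nu\le D/2+1$.

If $\mathcal I_i\ne0$, then $\dim\mathcal I_{i+1}\ge\dim(U\mathcal I_i+V\mathcal I_i)>\dim\mathcal I_i$. Thus $h_i=i+1$ for $i<\nu$, and $h_i$ is nonincreasing from $i=\nu-1$ onward. Using symmetry again,
$$\Delta(m)=\sum_ih_i=\nu(D+2-\nu)\ge\nu D/2.\tag{12}$$
We may therefore assume that $D<6L^2$ and $\nu<L$.

The $4L$ integers $D-b$, $L\le b<5L$, all exceed $4L$. By Hanson's theorem, $D=ap+b$ for one such $b$ and a prime $p>6L$. Hence $1\le a<L$, and $n:=a+b<6L<\min\{p,N\}$.

Choose a nonzero $g\in\mathcal I_\nu$. Extend the $p$-adic valuation to $\mathbb C$, and scale $\lambda$ and $g$ so that their monomial coordinates have minimum valuation zero. Reduce them to the residue field, which is algebraically closed of characteristic $p$. Both remain nonzero, and $\lambda$ vanishes on multiples of $g$.

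For $t\in\mathbb F_p$ we have $(U+tV)^D=(U^p+tV^p)^a(U+tV)^b$. Therefore
$$\lambda\big((U^p+tV^p)^a(U+tV)^b\big)=0\tag{13}$$
for $t=0,\dots,n$, and hence identically in $t$. After homogenization in $t$, this identity is invariant under $GL_2(\mathbb F_p)$. Since $\nu<p$, we may assume $g(1,0)\ne0$ and set $V=1$.

Let $g$ have distinct roots $\alpha_i$ with multiplicities $\nu_i$, so that $\sum_i\nu_i=\nu$. By the Chinese remainder theorem, $\lambda=\sum_i\lambda_i$, where $\lambda_i$ is a combination of the first $\nu_i$ Taylor coefficients at $\alpha_i$. As $U^p\equiv\alpha_i^p$ modulo $(U-\alpha_i)^{\nu_i}$, identity (13) becomes
$$\sum_i(t+\alpha_i^p)^a\,\lambda_i\big((U+t)^b\big)=0.$$
The $i$th term is nonzero whenever $\lambda_i\ne0$, because $\nu_i\le b<p$. It is a combination of the powers $(t+\alpha_i)^{n-v}$ with $0\le v<a+\nu_i$.

Since $n<p$, the coefficient matrix of these powers is a confluent Vandermonde matrix, up to nonzero row and column factors. The powers are thus independent if there are at most $n+1$ of them. Consequently,
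$$\nu(a+1)\ge\sum_i(a+\nu_i)>n+1>L.$$
Finally, $a+1\le2a<D/(3L)$. Hence $\nu D>3L^2$, and (12) proves the claim. $\blacksquare$

**Theorem 2.** *Let $r=2$. The periodic pattern $t_j=-(j-1)/N$ is universal if $N\ge11\sqrt k+9$. Universality of this pattern requires $N=\Omega\big((k/\log^2k)^{1/3}\big)$.*

*Proof.* By Lemma 1, it suffices to exclude a sequence of $\eta$-ghosts with $\eta\to0$. With positive probability, projection onto a random direction of $\mathbb R^d$ preserves all distances $\|p-q\|$ up to a factor depending only on $k$ and $d$. We may thus take $d=1$. Rescaling velocities, we may also take $t_j=j-1$. Along a subsequence, the number of points and their weights are fixed.

We allow more general sequences. The weights may be fixed nonzero binary forms $m_p$ of a common degree $D$, with $\sum m_p(1,t_j)=0$ on every fiber of $y_j$. The *cost* is $\sum_p\Delta(m_p)$. Initially $D=0$ and the cost is at most $2k$. We show that a sequence with at least two points yields one with fewer points and no greater cost.

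Scale the points and the maps $y_j$ so that the least distance between points is one. Pass to a subsequence on which every difference $p-q$ and $y_j(p)-y_j(q)$ either converges or tends to infinity in norm. Points at bounded distance form clusters, and some cluster has at least two points. Choose a representative $p_C$ of each cluster $C$, and put
$$u_p=\lim(p-p_C)\in\mathbb R^2,\qquad f_C(\xi)=\sum_{p\in C}m_p(\xi)e^{\xi\cdot u_p}.$$
The $u_p$ within a cluster are distinct, so $f_C\ne0$. Let $D'$ be the least vanishing order of the functions $f_C$ at the origin, and let $m_C'$ be the part of $f_C$ of degree $D'$. The two facts above give $\sum_C\Delta(m'_C)\le\sum_p\Delta(m_p)$.

Fix $j$, and group the points whose $y_j$-values stay at bounded distance. By (4), each group $G$ is a union of clusters. It is eventually also a union of fibers. Let $y_G$ be the value of $y_j$ at a fixed point of $G$, and put $b_C=\lim(y_j(p_C)-y_G)$. For every real $\zeta$,
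$$\sum_{p\in G}m_p(1,t_j)\,e^{\zeta(y_j(p)-y_G)}=0.$$
Taking the limit with (4) and multiplying by $\zeta^D$ gives
$$\sum_{C\subset G}e^{\zeta b_C}f_C(\zeta,\zeta t_j)=0.$$
The coefficient of $\zeta^{D'}$ shows that $\sum_{C\subset G}m_C'(1,t_j)=0$.

Keep the representatives with $m'_C\ne0$, give them the weights $m_C'$, and set $y_j'(p_C)=y_G$. This changes $y_j$ by a bounded amount, while distances between representatives diverge. So (4) holds with a new sequence $\eta\to0$, which completes the reduction.

Iteration ends with a single point. Its form vanishes at every $(1,t_j)$ and has $\Delta\le2k$. This contradicts Lemma 5, since $\frac32\lfloor N/9\rfloor^2\ge2k$.

The lower bound follows from the counting argument of [9]. Consider subsets of the $M^2N$ trajectories $x+tv$ with integers $0\le x<MN$ and $0\le v<M$. At times $0,\dots,N-1$, they produce at most $(M+1)^{2MN^2}$ different records. This is less than $2^{M^2N}$ for some $M=O(N\log(2N))$. Two different subsets then have the same snapshots, and hence the same size. After adding common obstacles, (3) fails whenever $k\ge M^2N$. $\blacksquare$

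## IV. CASE-STUDY

We apply Theorem 1 analytically to the perception-to-control task of [1].

### A. Learning a Koopman model without labels

Let $\Phi_\ell(z,\dot z)\in\mathbb R^n$ be a $C^2$ dictionary that commutes with relabeling. It may contain arbitrary interaction features. Suppose that
$$\ddot z_\ell=K\Phi_\ell(z,\dot z),\qquad\ell=1,\dots,k,$$
where the unknown matrix $K\in\mathbb R^{d\times n}$ represents the Koopman generator on the velocity observables. Define
$$X=[\Phi_1\ \cdots\ \Phi_k]\big|_{t=0},\qquad Y=[\ddot z_1(0)\ \cdots\ \ddot z_k(0)].$$
Then $Y=KX$, but a snapshot reveals neither matrix. Fix $R,\mu>0$. Let $\mathcal B$ contain all solutions, over all $\|K\|\le R$, whose states stay bounded by $R$ and which satisfy the excitation condition $XX^\top\succeq\mu I$.

**Corollary 1.** *For almost every pattern with $N>240\ln(2k)$, every sufficiently short burst determines both $K$ and the motion in $\mathcal B$, the latter up to relabeling. Both depend Lipschitz continuously on the snapshots.*

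*Proof.* Take $r=3$. For two motions in $\mathcal B$,
$$(K-\tilde K)X=Y-\tilde Y-\tilde K(X-\tilde X).$$
Excitation gives $\|K-\tilde K\|\le C\|z-\tilde z\|_0$. By Grönwall's inequality, the states then differ by at most $C'\|z-\tilde z\|_0$ on $[-1,H]$. The third derivative is a Lipschitz function of $(K,z,\dot z)$ on bounded sets, so $\mathcal B$ is a $(3,\Lambda)$-model. Theorem 1 applies, and relabeling leaves $K$ unchanged. $\blacksquare$

### B. From snapshots to MPC constraints

Consider a model and a burst for which (3) holds. Suppose that every measured snapshot is within $\omega$ of the true one in the distance $W$. Let $\hat z$ be any motion in the model that also fits the measurements within $\omega$. One exists, since the true motion does. By (2) and (3), after a single relabeling, every true obstacle stays within
$$\varepsilon=\frac{2(1+\Lambda)e^H\,r!}{\gamma\,\tau^{r-1}}\ \omega$$
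of its forecast throughout $[0,H]$.

Let $R_c$ be the required clearance. At a planning instant $t$, impose on the robot position $x(t)$ one linear constraint per obstacle,
$$n_\ell^\top\big(x(t)-\hat z_\ell(t)\big)\ge R_c+\varepsilon,\qquad|n_\ell|=1.$$
These constraints have the half-space form used in [1]. By the triangle inequality, every feasible plan is then at distance at least $R_c$ from all true obstacles at that instant.

## V. CONCLUSION

This paper showed that $\Theta(r\log k)$ unlabeled snapshots are necessary and sufficient to predict $k$ interacting obstacles with Lipschitz dynamics of order $r$. Under excitation, logarithmically many snapshots also identify an unknown dictionary model. Irregular timing is essential, since periodic sampling needs polynomially many frames.

The explicit pattern gives only $\gamma=2^{-k^{O(r\log r)}}$, whereas Remark 1 forces only polynomially fast sampling. Whether logarithmically many frames are compatible with polynomial speed and noise gain remains open. So do efficient reconstruction and the exact exponent for periodic sampling.

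## REFERENCES

[1] A. Azarbahram, S. Liu, and G. P. Incremona, "Distributed Koopman operator learning for perception and safe navigation," arXiv:2511.22368, 2025.

[2] F. Takens, "Detecting strange attractors in turbulence," in *Dynamical Systems and Turbulence*, Lecture Notes in Math. 898, Springer, 1981.

[3] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[4] S. Zeng, H. Ishii, and F. Allgöwer, "Sampled observability and state estimation of linear discrete ensembles," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] A. Rényi, "On projections of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 3, pp. 131–142, 1952.

[6] J. Matoušek, A. Přívětivý, and P. Škovroň, "How many points can be reconstructed from $k$ projections?" *SIAM J. Discrete Math.*, vol. 22, pp. 1605–1623, 2008.

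[7] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan, "Quantitative bounds for sorting-based permutation-invariant embeddings," arXiv:2510.22186, 2025.

[8] C. G. Lester and R. H. Sørensen, "How many sorted projections determine any $n$ points in $k$ dimensions?" arXiv:2611.06470, 2026.

[9] A. Alpers and D. G. Larman, "The smallest sets of points not determined by their X-rays," *Bull. London Math. Soc.*, vol. 47, 2015.

[10] "A quadratic lower bound for lattice sets not determined by their X-rays," arXiv:2612.15212, 2026.

[11] V. Wei and F. Lu, "Learning interacting particle systems from unlabeled data," arXiv:2604.02581, 2026.

[12] J. P. Gauthier, H. Hammouri, and S. Othman, "A simple observer for nonlinear systems: applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[13] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Math. 1721, Springer, 1999.

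[14] D. Hanson, "On a theorem of Sylvester and Schur," *Canad. Math. Bull.*, vol. 16, 1973.
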